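# Sharp deterministic complexity of a split variational inequality and Bregman demigeneralized fixed point problem between ℓ₂ and Lᵣ

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider a Lipschitz pseudomonotone variational inequality and a quasi-nonexpansive fixed point problem in $\ell_2$, coupled by a bounded linear operator to the fixed point problem of a Bregman demigeneralized mapping on $L_r$, $1<r<\infty$. For normalized consistent data, we prove that the number of operator evaluations which deterministic methods need to reach residual $\varepsilon$ is of exact order $\varepsilon^{-\max\{r,\,1+2/r\}}$. For $1<r<2$, the self-adaptive split step of Maluleka et al., used without inertia, can require at least a constant times $\varepsilon^{-4/r}$ iterations. Thus this exponent can be lowered to $1+2/r$ and no further. In particular, the Hilbert space exponent $2$ cannot be attained.

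*Key words and phrases.* Split common fixed point problem, Bregman demigeneralized mapping, projection and contraction method, oracle complexity, lower bound.

## 1. INTRODUCTION

Let $H=\ell_2$ and $E=L_r[0,1]$, $1<r<\infty$, be real spaces with norms $|\cdot|$ and $\|\cdot\|$. Put $s=r/(r-1)$, $p=\max\{2,r\}$ and $\nu=\min\{2,r\}$. The space $E$ is $p$-uniformly convex and uniformly smooth. Its duality mapping and Bregman distance are
$$Jy=\|y\|^{p-r}|y|^{r-1}\operatorname{sgn}y,\qquad \Delta(y,z)=\tfrac1p\|z\|^p-\tfrac1p\|y\|^p-\langle Jy,z-y\rangle .$$
Given $\xi>0$, a mapping $S:E\to E$ with fixed point set $F(S)\ne\emptyset$ is called *$\xi$-Bregman demigeneralized* [14, 18] if
$$\Delta(y,Sy)\le \xi\langle Jy-JSy,\,y-z\rangle \tag{1.1}$$
for all $y\in E$ and $z\in F(S)$. It is *demiclosed* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $y\in F(S)$.

Let $C\subset H$ be nonempty, closed and convex, let $A,T:H\to H$, and let $B:H\to E$ be bounded and linear. We study the problem
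$$\text{find } x\in\Gamma:=VI(C,A)\cap F(T)\cap B^{-1}(F(S)), \tag{1.2}$$
where $VI(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge0\ \ \forall v\in C\}$.

Split problems originate with Censor and Elfving [5]. Extending the CQ algorithm of Byrne [3], Censor and Segal [6] treated the fixed point version in Euclidean spaces by the iteration
$$x_{n+1}=T\big(x_n-\lambda B^*(Bx_n-SBx_n)\big).$$
For such Hilbert space schemes, Fejér monotonicity gives residual $\varepsilon$ within $O(\varepsilon^{-2})$ steps. Schöpfer, Schuster and Louis [17] carried split feasibility over to Banach spaces, and Bregman methods for split problems remain an active subject (see [7, 18]).

For the variational inequality, the projection and contraction method of He [11] computes
$$w=P_C(x-\tau Ax),\qquad d=x-w-\tau(Ax-Aw) \tag{1.3}$$
and moves along $-d$. Maluleka et al. [14] combined this method with inertia and a Halpern anchor, and stated a strong convergence theorem for (1.2) between two $p$-uniformly convex and uniformly smooth spaces. In our spaces, with $r\le2$, their split step has the form
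$$z_n=v_n-\lambda_nB^*(JBv_n-JSBv_n),\qquad 0\le\lambda_n\le\frac{\kappa\,\|Bv_n-SBv_n\|^2}{|B^*(JBv_n-JSBv_n)|^2}, \tag{1.4}$$
with a constant $\kappa>0$. No rate is given in [14].

Complexity bounds are known for linear operator equations [15] and for non-Euclidean convex minimization [10]. See [1] for recent work on variational inequalities in $\ell_p$ geometry. We know of no sharp bound for (1.2) when both $B$ and $S$ are available only through evaluations.

**Question:** Can the step (1.4) be replaced by a faster one, and can the Hilbert space order $\varepsilon^{-2}$ be recovered?

To make this precise, define
$$\operatorname{res}(x)=\max\{|x-P_C(x-\tau Ax)|,\ |x-Tx|,\ \|Bx-SBx\|\}.$$
A *call* is one exact evaluation of $A$, $P_C$, $T$, $B$, $B^*$ or $S$ at any point. A method knows $r,\xi,\tau,\varepsilon$, chooses its calls deterministically from earlier answers, and performs all other computations free of charge. Let $\mathcal N(\varepsilon)$ be the least number of calls with which some method finds $x$ with $\operatorname{res}(x)\le\varepsilon$ for every problem satisfying Assumption 1.1 below. For every $\xi>0$ and all small $\varepsilon$, Theorems 1.3 and 2.1 give
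$$\mathcal N(\varepsilon)\asymp\begin{cases}\varepsilon^{-1-2/r},&1<r\le2,\\ \varepsilon^{-r},&2\le r<\infty.\end{cases} \tag{1.5}$$
Example 2.3 shows that, for $r<2$, the anchored step (1.4) without inertia can need $\gtrsim\varepsilon^{-4/r}$ iterations.

Our upper bound uses outer approximation, as in [2]. Its inner routine combines optimistic online learning [16] with coordinatewise adaptive weights [8]; related square function estimates appear in [9]. The lower bound uses a resisting oracle [15], and the idea of inserting linear chains between the links of a nonlinear chain comes from [4].

We now collect the tools for the proofs. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $r$ and $\xi$. The mapping $J$ is a homeomorphism onto $E^*=L_s$ and is uniformly continuous on bounded sets. Direct expansion gives
$$\Delta(y,z)-\Delta(y',z)=\langle Jy-Jy',y-z\rangle-\Delta(y',y). \tag{1.6}$$
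The Bregman projection $\Pi_Qy$ minimizes $\Delta(y,\cdot)$ over a nonempty closed convex set $Q$, and satisfies (see [17])
$$\Delta(\Pi_Qy,z)+\Delta(y,\Pi_Qy)\le\Delta(y,z),\qquad z\in Q. \tag{1.7}$$

For $t>1$ and real $a,b$, let $\varphi_t(a)=|a|^{t-1}\operatorname{sgn}a$ and $D_t(a,b)=(|b|^t-|a|^t)/t-\varphi_t(a)(b-a)$. With constants depending on $t$,
$$|\varphi_t(a+h)-\varphi_t(a)|\asymp(|a|+|h|)^{t-2}|h|,\qquad D_t(a,a+h)\asymp(|a|+|h|)^{t-2}h^2. \tag{1.8}$$
Indeed, the case $a=0$ is clear, and otherwise we may take $a=1$. The quotients are then continuous and positive for $h\ne0$, with finite positive limits at $0$ and $\pm\infty$.

On $E$ we put
$$D(y,z)=\int D_r(y,z),\qquad \varrho(y,z)=\|\varphi_{1+r/2}(y)-\varphi_{1+r/2}(z)\|_{L_2}.$$
Thus $D$ is the Bregman distance of $\|\cdot\|^r/r$, and $\varrho$ is a metric. Estimates of the following kind are well known; compare [12].

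**Lemma 1.1.** *Let $y,z\in E$, $h=z-y$ and $R=\max\{\|y\|,\|z\|\}$. Then*

(i) $D(y,z)\asymp\varrho(y,z)^2\asymp\int(|y|+|h|)^{r-2}h^2$;

(ii) $\|h\|^p\lesssim R^{p-r}\varrho(y,z)^2$ *and* $\varrho(y,z)^2\lesssim R^{r-\nu}\|h\|^\nu$;

(iii) $\Delta(y,z)\asymp R^{p-r}\varrho(y,z)^2\asymp\Delta(z,y)$.

*Proof.* Part (i) follows from (1.8). Its integrand is at least $|h|^r$ if $r\ge2$ and at most $|h|^r$ if $r\le2$. In each case this gives one inequality of (ii), and Hölder's inequality gives the other.

For $r\ge2$ we have $\Delta=D$, which proves (iii). For $r<2$, write $\alpha=\|y\|$ and $\beta=\|z\|$. Then
$$\Delta(y,z)=\alpha^{2-r}D(y,z)+\tfrac1rD_{2/r}(\alpha^r,\beta^r),$$
and the last term is $\asymp(\alpha-\beta)^2$ by (1.8). The upper bound follows from $(\alpha-\beta)^2\le\|h\|^2$ and (ii). If $\alpha\ge R/2$, the first term gives the lower bound. Otherwise the second term is $\gtrsim R^2\gtrsim R^{2-r}\varrho(y,z)^2$. □

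By (iii), reversing the arguments of $\Delta$ in (1.1) changes only the value of $\xi$.

**Lemma 1.2.** *Let $r<2$, $Jy'=Jy-\zeta$ with $\zeta\ne0$, and $\psi_t=Jy-t\zeta$. Then*
$$\Delta(y,y')\le(s-1)\int_0^1\|\psi_t\|^{2-s}\Big(\int|\psi_t|^{s-2}\zeta^2\Big)dt\le(s-1)\|\zeta\|^2 .$$

*Proof.* For $g(t)=\frac12\|\psi_t\|^2$ we have $\Delta(y,y')\le\langle\zeta,y-y'\rangle=g'(1)-g'(0)$. The function $g'$ is continuous, and $\psi_t=0$ for at most one $t$. At every other $t$,
$$g''(t)=(s-1)\|\psi_t\|^{2-s}\int|\psi_t|^{s-2}\zeta^2-(s-2)\|\psi_t\|^{2-2s}\Big(\int\varphi_s(\psi_t)\zeta\Big)^2 .$$
Drop the last term and apply Hölder's inequality. □

**Lemma 1.3.** *If $\|y\|,\|z\|\le2$ and inequality (1.1) holds for this pair $y,z$, then $\|y-Sy\|^p\lesssim\varrho(y,z)^2$.*

*Proof.* By Lemma 1.1(iii), there is $\lambda=\lambda(r,\xi)\ge1$ such that $z'=y+\lambda(z-y)$ satisfies $\Delta(Sy,y)\le\langle Jy-JSy,y-z'\rangle$. Then (1.6) gives $\Delta(Sy,z')\le\Delta(y,z')$. Hence, by Lemma 1.1,
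$$\|y-Sy\|^p\lesssim\|y-z'\|^p+\|Sy-z'\|^p\lesssim\Delta(y,z')\lesssim\varrho(y,z')^2\lesssim\lambda^p\varrho(y,z)^2.\qquad\square$$

The next lemma supplies the acceleration. For $r<2$ it attains the rate $1/N$, although $E^*$ is not 2-uniformly convex.

**Lemma 1.4.** *Let $\|B\|\le1$, let $X\subset H$ be a closed ball of radius $\eta$, and let $Y\subset E$ be a known nonempty bounded closed convex set. Let $N\ge1$ be an integer, with $N=1$ if $r\ge2$. With at most $2N+1$ calls to $B$ and $B^*$ one can compute $\bar x\in X$, $\bar\zeta\in E^*$, $B\bar x$ and $B^*\bar\zeta$ such that*
$$\operatorname{dist}(B\bar x,Y)\le\inf_{x\in X,\,y\in Y}\langle\bar\zeta,Bx-y\rangle+\frac{30\eta}{N}. \tag{1.9}$$

*Proof.* After one call at the centre of $X$, we translate and rescale so that $X$ is the unit ball. Let $U$ be the unit ball of $E^*$ and $h(\zeta)=\sup_{y\in Y}\langle\zeta,y\rangle$. Then
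$$\operatorname{dist}(v,Y)=\max_{\zeta\in U}\,(\langle\zeta,v\rangle-h(\zeta)).$$
If $r\ge2$, take $\bar x=0$ and let $\bar\zeta$ attain this maximum for $v=0$.

Now let $r<2$, $x_0=0$ and $V_0=0$. Write
$$\ell_t(\zeta)=h(\zeta)-\langle\zeta,Bx_t\rangle,\qquad R_t(\zeta)=\int\big(V_t^{1-r/2}\zeta^2+|\zeta|^s\big).$$
For $t=1,\dots,N$, let $\zeta_t$ minimize $\Psi_t=\sum_{i=1}^{t-1}\ell_i+\ell_{t-1}+R_{t-1}$ over $U$, and set
$$x_t=P_X\big(x_{t-1}-\tfrac1{42}B^*\zeta_t\big),\qquad g_t=B(x_t-x_{t-1}),\qquad V_t=V_{t-1}+g_t^2 .$$
Let $\bar x$ and $\bar\zeta$ be the averages of $x_1,\dots,x_N$ and $\zeta_1,\dots,\zeta_N$. Their images are known by linearity.

Put $\Sigma=\sum_t|x_t-x_{t-1}|^2$ and $W=\int V_N^{r/2}$. For independent random signs $\epsilon_t$, Khintchine's inequality gives $V_N^{1/2}\le\sqrt3\,\mathbb E|\sum_t\epsilon_tg_t|$ pointwise. Therefore
$$W\le3^{r/2}\,\mathbb E\Big\|B\sum_t\epsilon_t(x_t-x_{t-1})\Big\|^r\le(3\Sigma)^{r/2}\le1+3\Sigma. \tag{1.10}$$

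Let $m_t=\min_U(\sum_{i=1}^t\ell_i+R_t)$, so that $m_0=0$. Fix $\zeta\in U$ and put $v=(\zeta-\zeta_t)/2$. Clarkson's scalar inequality for the exponents $2$ and $s$, together with minimality of $\zeta_t$, gives $\Psi_t(\zeta)\ge\Psi_t(\zeta_t)+2R_{t-1}(v)$. Since $R_t\ge R_{t-1}$ and $\ell_t=\ell_{t-1}-\langle\cdot,g_t\rangle$, we get
$$\sum_{i=1}^t\ell_i(\zeta)+R_t(\zeta)\ge m_{t-1}+\ell_t(\zeta_t)-2\big(\langle v,g_t\rangle-R_{t-1}(v)\big).$$
By Young's inequality and concavity of $V\mapsto V^{r/2}$, we have pointwise
$$vg_t-V_{t-1}^{1-r/2}v^2-|v|^s\le\min\{g_t^2V_{t-1}^{r/2-1},|g_t|^r\}\le\sqrt2\,g_t^2V_t^{r/2-1}\le3\big(V_t^{r/2}-V_{t-1}^{r/2}\big),$$
where the middle terms are read as $0$ if $g_t=0$. Summation yields $\sum_t\ell_t(\zeta_t)\le m_N+6W$.

Young's inequality also gives $V_N^{1-r/2}\zeta^2\le V_N^{r/2}+|\zeta|^s$, so $R_N\le W+2$ on $U$. With (1.10),
$$\sum_t\big(\ell_t(\zeta_t)-\ell_t(\zeta)\big)\le2+7W\le9+21\Sigma,\qquad\zeta\in U. \tag{1.11}$$
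For $x\in X$, the projection inequality gives
$$\sum_t\langle B^*\zeta_t,x_t-x\rangle\le21\sum_t\big(|x-x_{t-1}|^2-|x-x_t|^2-|x_t-x_{t-1}|^2\big)\le21-21\Sigma. \tag{1.12}$$
Adding (1.11) and (1.12) and using convexity of $h$, we obtain
$$\langle\zeta,B\bar x\rangle-h(\zeta)\le\langle\bar\zeta,Bx\rangle-h(\bar\zeta)+30/N$$
for all $\zeta\in U$ and $x\in X$. This is (1.9). □

The problem class is as follows.

**Assumption 1.1.**

(A1) *$A$ is pseudomonotone on $C$, that is, $\langle Ax,v-x\rangle\ge0$ implies $\langle Av,v-x\rangle\ge0$ for $x,v\in C$. It is $L$-Lipschitz on $H$, and $\tau>0$ satisfies $\tau L\le1/2$.*

(A2) *$|Tx-z|\le|x-z|$ for all $x\in H$ and $z\in F(T)$.*

(A3) *$\|B\|\le1$, and $S$ is $\xi$-Bregman demigeneralized and demiclosed.*

(A4) *$\Gamma$ contains a point $x^*$ with $|x^*|\le1$.*

**Algorithm 1.2. Initialization:** Given $\varepsilon\in(0,1]$, put $\eta=c_0\varepsilon^{p/2}$ and $N=\lceil\eta^{1-2/\nu}\rceil$, where $c_0\in(0,1/6]$. Let $W_0\subset H\times E$ be the product of the closed unit balls, and set $k=0$.

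**Step 1.** Let $(x_k,y_k)$ minimize $\Phi(x,y)=\frac12|x|^2+\frac1r\|y\|^r$ over $W_k$. Put
$$X_k=\{x:|x-x_k|\le\eta\},\qquad Y_k=\{y:\|y\|\le1,\ D(y_k,y)\le\eta^2\}.$$

**Step 2.** Apply Lemma 1.4 to $X_k$ and $Y_k$. If the infimum in (1.9) is positive, put
$$W_{k+1}=\{(x,y)\in W_k:\langle B^*\bar\zeta,x\rangle\le\langle\bar\zeta,y\rangle\},$$
increase $k$ by one and go to Step 1.

**Step 3.** Compute $w$ and $d$ from (1.3) at $\bar x$. Compute $T\bar x$ and $S\bar y$, where $\bar y=B\bar x$. If $\operatorname{res}(\bar x)\le\varepsilon$, return $\bar x$.

**Step 4.** Let $W_{k+1}$ consist of all $(x,y)\in W_k$ such that
$$\langle d,x-w\rangle\le0,\qquad|x-T\bar x|\le|x-\bar x|,\qquad\Delta(\bar y,S\bar y)\le\xi\langle J\bar y-JS\bar y,\bar y-y\rangle. \tag{1.13}$$
Increase $k$ by one and go to Step 1.

**Theorem 1.3.** *There is $c_0=c_0(r,\xi)$ such that, under Assumption 1.1, Algorithm 1.2 returns $\bar x$ with $\operatorname{res}(\bar x)\le\varepsilon$. It uses $\lesssim\varepsilon^{-p}$ calls to $A,P_C,T,S$ and $\lesssim\varepsilon^{-\max\{r,1+2/r\}}$ calls to $B,B^*$.*

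*Proof.* **Claim 1.** *Every $W_k$ is closed and convex and contains $(x^*,Bx^*)$.*

All the added constraints are affine inequalities in $(x,y)$. Pseudomonotonicity gives $\langle Aw,w-x^*\rangle\ge0$, and the definition of $w$ gives $\langle\bar x-\tau A\bar x-w,w-x^*\rangle\ge0$. Hence $\langle d,x^*-w\rangle\le0$. The other constraints in (1.13) follow from (A2) and (1.1), and the one in Step 2 holds with equality. In particular, Step 1 is well defined.

**Claim 2.** *If $c_0$ is small, then $W_{k+1}$ does not meet $X_k\times Y_k$.*

This is immediate when $W_{k+1}$ comes from Step 2. Otherwise, (1.9) provides $\hat y\in Y_k$ with $\|\bar y-\hat y\|\le30\eta^{2/\nu}$. Since $\|\bar y\|\le2$, Lemma 1.1(ii) gives $\varrho(\bar y,\hat y)\lesssim\eta$.

Suppose that $(x,y)\in X_k\times Y_k$ satisfies (1.13). Then $|x-\bar x|\le2\eta$, so $|\bar x-T\bar x|\le4\eta$. By (A1),
$$\tfrac12|\bar x-w|^2\le\langle d,\bar x-w\rangle\le\langle d,\bar x-x\rangle\le3\eta|\bar x-w|,$$
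so $|\bar x-w|\le6\eta$. Finally,
$$\varrho(\bar y,y)\le\varrho(\bar y,\hat y)+\varrho(\hat y,y_k)+\varrho(y_k,y)\lesssim\eta,$$
and Lemma 1.3 gives $\|\bar y-S\bar y\|^p\lesssim c_0^2\varepsilon^p$, with a constant independent of $c_0$. For small $c_0$ the algorithm would therefore have stopped in Step 3, a contradiction.

**Claim 3.** *There are at most $1+3\eta^{-2}$ outer iterations.*

The optimality condition in Step 1, the inclusion $W_{k+1}\subset W_k$ and Claim 2 give
$$\Phi(x_{k+1},y_{k+1})-\Phi(x_k,y_k)\ge\tfrac12|x_{k+1}-x_k|^2+D(y_k,y_{k+1})\ge\tfrac12\eta^2 .$$
Since $0\le\Phi\le3/2$ on $W_0$, the claim follows.

Each outer iteration uses at most five calls to $A,P_C,T,S$ and $2N+1$ calls to $B,B^*$. Finally, $\eta^{-2}\asymp\varepsilon^{-p}$ and $N\eta^{-2}\asymp\eta^{-1-2/\nu}\asymp\varepsilon^{-\max\{r,1+2/r\}}$. □

**Remark 1.1.** Let $r<2$, $A=0$, $C=H$ and $T=I$. If $B$ is known completely, Theorem 1.3 needs only $O(\varepsilon^{-2})$ calls.

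If instead $S$ is known completely, $O(\varepsilon^{-2/r})$ calls suffice. To see this, apply Lemma 1.4 to the unit ball of $H$ and to the set $Y$ of all $z$ with $\|z\|\le1$ that satisfy (1.1) for every $y$. Then $\operatorname{dist}(B\bar x,Y)\le30/N$, and Lemmas 1.1 and 1.3 give $\operatorname{res}(\bar x)^2\lesssim N^{-r}$.

By (1.5), the joint cost is polynomially larger than the sum of these two costs. This contrasts with composite convex minimization, where gradient sliding [13] keeps the costs of two oracles separate.

## 2. WORST-CASE ILLUSTRATION

This section gives three examples. The first two show that the total number of calls in Theorem 1.3 has optimal order, and the third concerns the step (1.4). In all of them $C=H$, $A=0$ and $T=I$, so the hypotheses of [14] on these data hold as well.

We identify $E$ isometrically with $L_r(\Omega_1\cup\Omega_2)$, where $\Omega_1=[0,1]$ and $\Omega_2=(1,2]$. On each $\Omega_i$ fix independent standard Gaussian variables $g_{i,k}$, extended by zero to the other interval. For $a\in\ell_2$ put $G_ia=\sum_ka_kg_{i,k}$. Then $\|G_ia\|_{L_t}=\gamma_t|a|$, where $\gamma_t>0$, and $\gamma_t\le1$ for $t\le2$. The adjoint $G_i^*y=(\int yg_{i,k})_k$ is bounded from $L_t$ to $\ell_2$ for $1<t<\infty$, and $G_i^*G_i=I$. Let $t_+=\max\{t,0\}$ and $\chi(t)=\min\{1,t_+\}$.

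**Example 2.1.** Let $1<r<2$. Given an integer $M\ge1$, put
$$m=\frac1{6\sqrt{2M}},\qquad N=\lfloor m^{1-2/r}\rfloor,\qquad K=M(2N+3),\qquad\mu=\frac1{6\sqrt K}.$$
Take an orthonormal family in $\ell_2$ consisting of $e,e',d_1,\dots,d_K$ and $M$ blocks
$$v_j,\ h_{j,0},\ f_{j,1},\ h_{j,1},\ \dots,\ f_{j,N},\ h_{j,N},\ u_j\qquad(j=1,\dots,M). \tag{2.1}$$
Writing $x_{j,i}=\langle x,h_{j,i}\rangle$, define
$$B_1x=\langle x,e\rangle e+\sum_i\langle x,d_i\rangle d_i+\sum_j(x_{j,0}v_j+x_{j,N}u_j),$$
$$B_2x=\sum_j\Big[\Big(x_{j,1}-\frac{x_{j,0}}{\sqrt N}\Big)f_{j,1}+\sum_{i=2}^N(x_{j,i}-x_{j,i-1})f_{j,i}\Big].$$
Since $\|B_1\|\le1$ and $\|B_2\|\le2$, the operator $B=\frac13(G_1B_1+G_2B_2)$ has norm at most $1$.

For $y\in E$, put $a=G_1^*y$ and
$$\sigma=\langle1_{\Omega_2}Jy,y\rangle^{1/2}=\|y\|^{1-r/2}\|1_{\Omega_2}y\|^{r/2}.$$
Let $\alpha_1=\beta_1=1$ and, for $i,j\ge2$,
$$\beta_i=\chi\Big(\frac{\langle a,d_{i-1}\rangle}\mu\Big),\qquad\alpha_j=\max\Big\{\chi\Big(\frac{4\sqrt N\langle a,u_{j-1}\rangle}m\Big),\ \chi\Big(\frac{\langle a,d_K\rangle}\mu\Big)\Big\}.$$
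Set
$$\omega=\big(\langle a,e\rangle-\tfrac16\big)e+\big(\langle a,e'\rangle+\sigma\big)e'-\sum_j\alpha_j\big(m-\langle a,v_j\rangle\big)_+v_j-\sum_i\beta_i\big(\mu-\langle a,d_i\rangle\big)_+d_i .$$
Finally, for a parameter $\theta\in(0,1/4]$, define
$$\zeta=\theta\,(G_1\omega+1_{\Omega_2}Jy),\qquad Sy=J^{-1}(Jy-\zeta).$$

The mapping $S$ discloses $v_{j+1}$ only after $u_j$ has been found by passing through block $j$ with $B$ and $B^*$, or after all the $d_i$ have been found. An unfinished block may leave an error as small as $m/N$ on $\Omega_2$, but the term $\sigma e'$ turns this error into a residual of order $m$. The vectors $d_i$ prevent unwanted fixed points.

**Lemma 2.1.** *There is $\theta=\theta(r,\xi)$ such that Example 2.1 satisfies Assumption 1.1, with $S$ continuous, and $\|Bx-SBx\|\gtrsim m$ whenever $x\perp h_{M,N}$.*

*Proof.* **Claim 1.** *$S$ is continuous and demiclosed, and (A4) holds.*

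Continuity is clear from the formulas. We have $Sy=y$ exactly when $1_{\Omega_2}y=0$ and $\omega=0$. If $\omega=0$, induction on $i$ gives $\langle a,d_i\rangle\ge\mu$ for all $i$, and then every $\alpha_j$ equals $1$. Hence
$$F(S)=\{y:\ 1_{\Omega_2}y=0,\ \langle a,e\rangle=\tfrac16,\ \langle a,e'\rangle=0,\ \langle a,v_j\rangle\ge m,\ \langle a,d_i\rangle\ge\mu\ \ \forall i,j\}.$$
The point
$$x^*=\tfrac12e+3\mu\sum_id_i+3m\sum_j\Big(h_{j,0}+N^{-1/2}\sum_{i=1}^Nh_{j,i}\Big)$$
satisfies $|x^*|^2=3/4$, $B_2x^*=0$ and $Bx^*\in F(S)$.

Let $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$. Then $\zeta(y_n)\to0$, so $\omega(y_n)\to0$ and $\sigma(y_n)\to0$. Since $\|1_{\Omega_2}y_n\|\le\sigma(y_n)$, we get $1_{\Omega_2}y=0$ and $\sigma(y)=0$. As $\omega$ is a continuous function of $\sigma$ and of finitely many bounded linear functionals, $\omega(y)=0$. Thus $y\in F(S)$.

**Claim 2.** *Inequality (1.1) holds for small $\theta$.*

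Let $z\in F(S)$ and $b=\langle a,e'\rangle$. Every component of $\omega$ except the one along $e'$ contributes at least its square to $\langle\omega,a-G_1^*z\rangle$. Also $(b+\sigma)b+\sigma^2\ge\frac12((b+\sigma)^2+\sigma^2)$. Therefore
$$\langle\zeta,y-z\rangle=\theta\big(\langle\omega,a-G_1^*z\rangle+\sigma^2\big)\ge\tfrac\theta2\big(|\omega|^2+\sigma^2\big). \tag{2.2}$$

We may assume $\zeta\ne0$, and we estimate the quantity $\|\psi_t\|^{2-s}\int|\psi_t|^{s-2}\zeta^2$ of Lemma 1.2. By Hölder's inequality, $\Omega_1$ contributes at most $\theta^2\gamma_s^2|\omega|^2$, and $\Omega_2$ contributes at most $\theta^2\|y\|^2$. These bounds suffice if $\|y\|\le\gamma_s|\omega|$.

If $\|y\|>\gamma_s|\omega|$, then $\|\zeta\|\le\|y\|/2$, so $\|\psi_t\|\ge\|y\|/2$. Since $|\psi_t|\le|Jy|$ on $\Omega_2$, this set contributes at most
$$2^{s-2}\theta^2\|y\|^{2-s}\int_{\Omega_2}|Jy|^s=2^{s-2}\theta^2\sigma^2.$$
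In both cases $\Delta(y,Sy)\le c(r)\theta^2(|\omega|^2+\sigma^2)$. By (2.2), inequality (1.1) holds with $\theta=\min\{1/4,\xi/(2c(r))\}$, which we now fix.

**Claim 3.** *If $y=Bx$, then $|\omega|\lesssim\|y-Sy\|$.*

Put $y'=Sy$, $\rho=\|y-y'\|$ and $R=\|y\|$. If $\rho\ge\theta R/4$, then $\theta\gamma_s|\omega|\le\|Jy-Jy'\|\le2R+\rho\lesssim\rho$.

Suppose $\rho<\theta R/4$, and let $\lambda=(\|y'\|/R)^{2-r}$. Then $|\lambda-1|\le\rho/R<\theta/4$. On $\Omega_2$ we have $y'=((1-\theta)/\lambda)^{1/(r-1)}y$, and this factor is at most $1-\theta/2$. Hence $\|1_{\Omega_2}y\|\le2\rho/\theta\le R/2$.

It follows that $y|_{\Omega_1}$ is a centred Gaussian variable with standard deviation at least $R/2$. The set $\Lambda=\Omega_1\cap\{|y|\ge R/4\}$ therefore has measure at least $1/2$. On $\Lambda$,
$$\theta G_1\omega=R^{2-r}\big[(1-\lambda)\varphi_r(y)+\lambda(\varphi_r(y)-\varphi_r(y'))\big],$$
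and (1.8) gives $|\varphi_r(y)-\varphi_r(y')|\lesssim R^{r-2}|y-y'|$ there. Since $\int_{\Omega_1}|y|^{r-1}\le R^{r-1}$, we obtain $\int_\Lambda|G_1\omega|\lesssim\rho$.

On the other hand, $|G_1\omega|<|\omega|/4$ holds on a subset of $\Omega_1$ of measure at most $1/4$. Thus $\int_\Lambda|G_1\omega|\ge|\omega|/16$, and the claim follows.

**Claim 4.** *If $y=Bx$ and $x\perp h_{M,N}$, then $|\omega|\gtrsim m$.*

Here $a=B_1x/3$, so $\langle a,e'\rangle=\langle a,u_M\rangle=0$. If $\langle a,e\rangle\le1/12$, then $|\omega|\ge1/12$. We may therefore assume $\|y\|\ge\gamma_r/12$.

Let $j$ be the first index with $\langle a,u_j\rangle<m/(4\sqrt N)$. Then $\alpha_j=1$. If $\langle a,v_j\rangle\le m/2$, we get $|\omega|\ge m/2$. Otherwise
$$\frac13\sum_{i=1}^N\langle B_2x,f_{j,i}\rangle=\langle a,u_j\rangle-\frac{\langle a,v_j\rangle}{\sqrt N}<-\frac m{4\sqrt N}.$$
By the Cauchy–Schwarz inequality, $\|1_{\Omega_2}y\|\ge\gamma_rm/(4N)\gtrsim m^{2/r}$. Hence $|\omega|\ge\sigma\gtrsim m$.

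Claims 3 and 4 give the residual bound. □

**Example 2.2.** Let $r\ge2$, and let $B=G_1/\gamma_r$, which is an isometry. Given $K\ge2$, take orthonormal vectors $e,d_1,\dots,d_K$ and put $\mu=1/(2\sqrt K)$. With $\beta_i$ given by the formula of Example 2.1, define for $a\in H$
$$\omega(a)=\big(\langle a,e\rangle-\tfrac12\big)e-\sum_i\beta_i\big(\mu-\langle a,d_i\rangle\big)_+d_i,$$
$$U(a)=\{v\in H:\langle\omega(a),a-v\rangle\ge|\omega(a)|^2\}.$$
For $y\in E$, determine $a$ and $a'$ by $Ba=\Pi_{B(H)}y$ and $Ba'=\Pi_{B(U(a))}Ba$. For $\theta\in(0,1]$, put
$$S_1y=Ba'+\big(s\,\Delta(Ba,Ba')\big)^{1/r}1_{\Omega_2},\qquad Sy=J^{-1}\big((1-\theta)Jy+\theta JS_1y\big).$$

**Lemma 2.2.** *There is $\theta=\theta(r,\xi)$ such that Example 2.2 satisfies Assumption 1.1, and $\|Bx-SBx\|\gtrsim K^{-1/r}$ whenever $x\perp d_K$.*

*Proof.* The zero set of $\omega$ is $Q=\{v:\langle v,e\rangle=1/2,\ \langle v,d_i\rangle\ge\mu\ \ \forall i\}$. It lies in every $U(a)$, and it contains the point $e/2+\mu\sum_id_i$ of the unit ball. Also $|a-a'|\ge|\omega(a)|$.

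Since $\Delta=D$ is additive over $\Omega_1$ and $\Omega_2$, two applications of (1.7) give, for $z\in B(Q)$,
$$\Delta(S_1y,z)=\Delta(Ba',z)+\Delta(Ba,Ba')\le\Delta(y,z)-\Delta(y,Ba). \tag{2.3}$$
Clearly $B(Q)\subset F(S_1)$.

Let $y_n\rightharpoonup y$ and $y_n-S_1y_n\to0$. Then (2.3) and Lemma 1.1 give $y_n-Ba_n\to0$. Restricting $Ba_n-S_1y_n$ to $\Omega_1$, we get $a_n-a_n'\to0$, so $\omega(a_n)\to0$. Since $B$ is an isometry and $\omega$ is weakly continuous, $y\in B(Q)$. Thus $F(S_1)=B(Q)$ and $S_1$ is demiclosed.

Now $J^{-1}=\varphi_s$ acts pointwise and $s\le2$. By (1.8), with constants independent of $\theta$,
$$\theta|y-S_1y|\lesssim|y-Sy|\lesssim\theta^{s-1}|y-S_1y|\quad\text{pointwise}. \tag{2.4}$$
So $S$ is demiclosed and $F(S)=B(Q)$. For $z\in F(S)$, we use (2.4), Lemma 1.1(iii), and then (1.6) with (2.3), to obtain
$$\begin{aligned}\Delta(y,Sy)&\le\langle Jy-JSy,y-Sy\rangle\lesssim\theta^s\langle Jy-JS_1y,y-S_1y\rangle\\&\lesssim\theta^s\Delta(S_1y,y)\le\theta^{s-1}\langle Jy-JSy,y-z\rangle .\end{aligned}$$
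Hence (1.1) holds for a small $\theta=\theta(r,\xi)$, which we fix.

Finally, let $y=Bx$ with $x\perp d_K$, so that $a=x$. If $|x|<1/4$, then $\|y-S_1y\|\ge|\omega(x)|\ge1/4$.

Suppose $|x|\ge1/4$. At the first index $i$ with $\langle x,d_i\rangle<\mu/2$ we have $\beta_i\ge1/2$, so $|\omega(x)|\ge\mu/4$. Convexity of $t\mapsto t^{r/2}$ gives
$$\|y-S_1y\|^r\ge\Delta(Bx,Ba')\ge\tfrac12|x|^{r-2}|x-a'|^2\gtrsim1/K .$$
In both cases, (2.4) completes the proof. □

**Theorem 2.1.** *For $1<r<\infty$ and $\xi>0$ there are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, every deterministic method using at most $c\,\varepsilon^{-\max\{r,1+2/r\}}$ calls returns a point with $\|Bx-SBx\|>\varepsilon$ on some problem satisfying Assumption 1.1 with $C=H$, $A=0$ and $T=I$.*

*Proof.* Use Example 2.1 if $r<2$ and Example 2.2 if $r\ge2$. Assign level $0$ to $e$ and $e'$, and level $n$ to $d_n$. In Example 2.1, also assign level $n$ to the $n$-th vector of the list obtained by writing the blocks (2.1) one after another.

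We attach vectors of $\ell_2$ to each call:

- to a call $Bx$, the vector $x$;
- to a call $B^*\zeta$, the vectors $G_1^*\zeta$ and $G_2^*\zeta$;
- to a call $Sy$, the vector $a$ in the definition of $Sy$.

These vectors are computed from the query alone, without the orthonormal family. Calls to $A$, $P_C$ and $T$ give no information about that family.

**Claim.** *Let $1\le n\le K$. If the vectors attached to a call are orthogonal to all family members of level at least $n$, then the answer is determined by the query and the members of level at most $n$.*

In Example 2.1, the operators $B_1$, $B_2$ and their adjoints send each member of the list (2.1) into the span of its neighbours. They send each $d_i$ to a multiple of itself. In Example 2.2, $B$ does not depend on the family. This proves the claim for $B$ and $B^*$.

For $S$, we have $\beta_i=0$ whenever $i>n$. If $v_j$ has level greater than $n$, then $u_{j-1}$ and $d_K$ have level at least $n$, so $\alpha_j=0$. Thus $\omega$ involves only members of level at most $n$, and $Sy$ is determined by $y$ and $\omega$. The claim follows.

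Consider a method making at most $K-2$ calls. Fix the members of level $0$. When the method submits its $n$-th call, choose the members of level $n$ orthonormal, and orthogonal to all earlier members and to the vectors attached to the first $n$ calls. This is possible because $\ell_2$ is infinite-dimensional. Answer the call as in the claim.

When the method returns $x$, complete the orthonormal family with vectors orthogonal to $x$ and to all attached vectors. By the claim, the resulting fixed problem produces exactly the answers that were given. The output $x$ is orthogonal to the members of levels $K-1$ and $K$.

If $r<2$, then $x\perp h_{M,N}$, and Lemma 2.1 gives $\operatorname{res}(x)\ge c_1m$ with $c_1=c_1(r,\xi)>0$. Choose the largest $M$ with $c_1m>\varepsilon$. For small $\varepsilon$ we have $m\asymp\varepsilon$, and hence
$$K-2\asymp MN\asymp\varepsilon^{-2}\,\varepsilon^{1-2/r}=\varepsilon^{-1-2/r}.$$
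If $r\ge2$, then $x\perp d_K$, and Lemma 2.2 gives $\operatorname{res}(x)>\varepsilon$ for a suitable $K\asymp\varepsilon^{-r}$. □

Theorems 1.3 and 2.1 prove (1.5). It remains to compare this order with that of the step (1.4).

**Example 2.3.** Let $1<r<2$, $0<m\le1/8$ and $0<\theta\le1/32$. Put $e_1=1_{\Omega_1}$, $e_2=1_{\Omega_2}$ and $e_0=1_{[0,1/2]}-1_{(1/2,1]}$. Define
$$Bx=\tfrac12\big(x(1)e_1+x(2)e_2\big),\qquad y^*=\tfrac12e_1=B(1,0,\dots),$$
$$Z=\{te_1+be_2:\ \tfrac18\le t\le\tfrac14,\ |b|\le m^{2/r}\}.$$
Let $Sy=J^{-1}(Jy-\zeta(y))$, where
$$\zeta(y)=\begin{cases}\theta\,(me_0-m^2e_1\pm m^{2/s}e_2),&y=te_1+be_2\in Z,\\ \theta\,J(y-y^*),&y\notin Z.\end{cases}$$
The sign is $+$ if $b\ge0$ and $-$ otherwise.

**Proposition 2.1.** *For every $\kappa>0$ there are $\theta,c_2>0$, depending only on $r,\xi,\kappa$, such that Example 2.3 satisfies Assumption 1.1 and the following holds. Let*
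$$v_1=u=(1/4,0,\dots),\qquad v_{n+1}=\alpha_nu+(1-\alpha_n)z_n,$$
*with arbitrary $\alpha_n\in[0,1]$ and with $z_n$ given by (1.4). Then $\operatorname{res}(v_n)\ge c_2m$ for all $n\le m^{-4/r}/8$.*

*Proof.* Clearly $\|B\|\le1$ and $F(S)=\{y^*\}$. Off $Z$, Lemma 1.2 gives $\Delta(y,Sy)\le(s-1)\theta\langle\zeta,y-y^*\rangle$.

For $y\in Z$, every function on the segment from $Jy$ to $JSy$ takes values in $[1/16,1]$ on $\Omega_1$ and has modulus at most $2m^{2/s}$ on $\Omega_2$. Lemmas 1.1 and 1.2 therefore give
$$\|y-Sy\|^2\lesssim\Delta(y,Sy)\lesssim\theta^2m^2,$$
with constants independent of $\theta$. Since $\langle\zeta,y-y^*\rangle\ge\theta m^2/4$ on $Z$, inequality (1.1) holds everywhere for small $\theta$.

For $y\in Z$, the two values of $JSy$ on $\Omega_1$ differ by $2\theta m$. Hence those of $Sy$ differ by $\gtrsim\theta m$, while $y$ is constant on $\Omega_1$. So $\|y-Sy\|\gtrsim\theta m$ on $Z$. A bounded sequence with $y_n-Sy_n\to0$ therefore eventually avoids $Z$ and converges to $y^*$. Thus $S$ is demiclosed.

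Suppose $Bv_n=te_1+be_2\in Z$. Then $B^*\zeta=\frac\theta2(-m^2,\pm m^{2/s},0,\dots)$, and (1.4) gives $\lambda_n\lesssim\kappa m^{2-4/s}$. Passing from $Bv_n$ to $Bz_n$ replaces $(t,b)$ by
$$\big(t+\tfrac14\theta\lambda_nm^2,\ \ b\mp\tfrac14\theta\lambda_nm^{2/s}\big).$$
For small $\theta$, the first increment is at most $m^{4/r}$. The second has size at most $m^{2/r}$, and its sign preserves $|b|\le m^{2/r}$. Averaging with $Bu=e_1/8$ preserves $t\ge1/8$ and increases neither $t$ nor $|b|$. By induction, $Bv_n\in Z$ for all $n\le m^{-4/r}/8$. □

Taking $m=2\varepsilon/c_2$ for small $\varepsilon$, we see that this iteration can need at least a constant times $\varepsilon^{-4/r}$ steps, whatever step sizes in (1.4) and anchor weights are chosen.

## 3. CONCLUSIONS

We determined the deterministic oracle complexity of the normalized split problem (1.2) between $\ell_2$ and $L_r$. Its order is $\varepsilon^{-\max\{r,1+2/r\}}$ for every $1<r<\infty$ and every demigeneralization constant $\xi>0$. For $1<r<2$,
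$$2<1+\frac2r<\frac4r .$$
Thus the non-inertial split step of [14] can be improved by a power of $\varepsilon$, but no deterministic method, with or without inertia, reaches the Hilbert space exponent. For $r=3/2$, for example, the three exponents are $2$, $7/3$ and $8/3$.

These results count operator evaluations only and do not measure the cost of the auxiliary convex minimizations in Algorithm 1.2. We leave open the exact order for randomized methods and for non-Hilbert first spaces.
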